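# Quadratically Convergent Path Following for Monotone Semidefinite LCP without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a path-following algorithm for strictly feasible monotone semidefinite linear complementarity problems of order $n$, a class that includes strictly feasible primal-dual pairs of semidefinite programs. Each iteration uses polynomially many exact real operations (arithmetic, square roots and comparisons). From a centered start, $O(\sqrt n\log(1/\epsilon))$ iterations reduce the gap by the factor $\epsilon$. The gap converges Q-quadratically on every such instance, with no strict complementarity, nondegeneracy or uniqueness assumption. The iteration count is also $O((\log\log(1/\epsilon))^2)$, with a coefficient that depends only on $n$. We do not show that this coefficient is polynomial in general. It can be taken polynomial in $n$ and $\log(1/\sigma)$ if there is a strictly complementary solution with margin $\sigma$. It can be taken polynomial in $n$ and $m$ if some path of $m$ line segments achieves the same reduction inside a wide neighborhood.

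**Key words:** interior-point methods, semidefinite programming, linear complementarity, quadratic convergence, degeneracy

## 1 Introduction

A long line of work seeks interior-point methods that are both polynomial and superlinearly convergent. For the monotone linear complementarity problem (LCP), Monteiro and Wright [15] obtained every Q-order below two with primal-dual affine scaling steps. They assume a strictly feasible point and a strictly complementary solution. The second assumption is necessary for a broad class of Newton-like methods [14]. Mizuno [13], Sturm [22], and Stoer, Wechs, and Mizuno [21] removed it by using other steps. They exploit the fact that each variable on the central path of an LCP has order $1$, $\sqrt\mu$ or $\mu$.

For semidefinite problems, the superlinear convergence theorems of Kojima, Shida, and Shindoh [9], Potra and Sheng [19], Luo, Sturm, and Zhang [12], and Alizadeh, Haeberly, and Overton [1] all assume strict complementarity. Smoothing Newton methods can replace it by primal and dual nondegeneracy [7]. Without such assumptions, exponents that are exponentially small in $n$ can occur [23], and the eigenspaces to which they belong are unknown. To our knowledge, no polynomial interior-point method has been proved to converge superlinearly in that generality.

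We consider the problem of finding symmetric matrices $X,Y$ of order $n\ge2$ with

$$(X,Y)\in\mathcal A,\qquad X\succeq0,\quad Y\succeq0,\qquad \langle X,Y\rangle=0.\tag{1}$$

Here $\mathcal A$ is an affine space of dimension $p=n(n+1)/2$, given by a point and a basis. It is *monotone*:

$$\langle X-X',Y-Y'\rangle\ge0\qquad\text{for all }(X,Y),(X',Y')\in\mathcal A.\tag{2}$$

This format [10] includes semidefinite programming and the monotone LCP. A pair in $\mathcal A$ is *feasible* if $X,Y\succeq0$ and *strictly feasible* if $X,Y\succ0$. Its *gap* is $\langle X,Y\rangle$. If a strictly feasible pair exists, then for each $\mu>0$ exactly one strictly feasible pair $(X(\mu),Y(\mu))$ satisfies $XY=\mu I$ [10]. These pairs form the central path.

An *operation* means an exact real addition, subtraction, multiplication, division, square root or comparison. Centered starts are defined in Section 2, where we also show how to compute one from any strictly feasible pair.

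**Theorem 1.1** *Suppose that (1) has a strictly feasible pair, and run Algorithm PFE of Section 3 from a centered start with parameter $\mu_0$. Each iteration takes $n^{O(1)}$ operations. The $k$th iterate is strictly feasible, with gap between $\frac78n\mu_k$ and $n\mu_k$. For $\epsilon\in(0,1)$, let $k(\epsilon)$ be the first $k$ with $\mu_k\le\epsilon\mu_0$, and put $\ell=\log(3+\log(1/\epsilon))$. Then:*

*(a) $k(\epsilon)\le\lceil8\sqrt n\log(1/\epsilon)\rceil$.*

*(b) The gap converges to zero Q-quadratically.*

*(c) $k(\epsilon)\le\Lambda(n)\,\ell^2$, where $\Lambda(n)$ depends only on $n$.*

*(d) Suppose that (1) has a solution with $X^*+Y^*\succ0$. Put $X_0=X(\mu_0)$, and let $\sigma\in(0,1]$ be the least eigenvalue of $X_0^{-1/2}X^*X_0^{-1/2}+X_0^{1/2}Y^*X_0^{1/2}/\mu_0$. Then $k(\epsilon)\le n^{O(1)}(1+\log(1/\sigma))^2\ell^2$.*

*(e) Suppose that a polygonal path with $m$ segments leads from gap at least $n\mu_0$ to gap at most $\epsilon n\mu_0$, and that all its points are strictly feasible with $\lambda_{\min}(XY)\ge e^{-n^4}\langle X,Y\rangle/n$. Then $k(\epsilon)\le n^{O(1)}m^2\ell^2$.*

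The algorithm is the same in all five parts and is given neither $\sigma$ nor $m$. A Q-order depends on what is counted as one iteration, so we also state (b) in terms of work. Every instance needs at most $c+n^{O(1)}\ell$ operations, and only the additive term $c$ depends on the instance.

The idea is as follows. Along long stretches, the central path stays near a curve $F\mu^AF^T$ with $A$ diagonal. Two earlier iterates determine $A$ accurately enough to extrapolate, but they do not determine $F$ accurately enough. However, outside a limited number of transition points, the rescaled space $\mathcal A$ is almost invariant under the group generated by $A$. We recover $F$ by applying Newton's method to equations that express this invariance. Monotonicity makes these equations well conditioned, however singular the optimality conditions may be. This estimate (Lemma 2.6) has the role that the scaling-independent bound of [15, Lemma 2.2] has for affine scaling.

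Section 2 contains the technical results. Section 3 states the algorithm and bounds its iterations by the number of stretches just described. Section 4 counts the stretches and completes the proof of Theorem 1.1.

Several earlier ideas are used. Jumping between a limited number of crossover events is due to Vavasis and Ye [24]. Part (e) is a semidefinite counterpart, with a weaker bound, of the straight line complexity theorem of Allamigeon et al. [3] for linear programming. Rescaling a degenerate central path by powers of $\mu$ appears in [8] for a special class of problems. Basu and Mohammad-Nezhad [4, 5] study the algebraic degree of the path and reparametrizations that make it analytic, which they compute by symbolic methods of exponential cost. Renegar's general algebraic algorithm [20] already has a doubly logarithmic dependence on accuracy, with an exponential coefficient. The point of (c) is that a polynomial interior-point method has a data-independent bound of this kind.

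Throughout, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. For $P,P'\succ0$, the Thompson distance $d(P,P')$ is the least $r$ with $e^{-r}P\preceq P'\preceq e^rP$. It is a metric invariant under congruence. Constants in $O(\cdot)$ are absolute.

## 2 Technical Results

The following assumption is in force throughout.

**Assumption 1** *Problem (1) has a strictly feasible pair.*

For invertible $G$ and $\mu>0$, define the monotone affine space

$$\mathcal A(G,\mu)=\{(G^{-1}XG^{-T},\,G^TYG/\mu):(X,Y)\in\mathcal A\}.$$

By (2), its direction space meets $\{(D,-D)\}$ only at zero. Counting dimensions, there is a unique symmetric $D=D(G,\mu)$ with $(I+D,I-D)\in\mathcal A(G,\mu)$.

We call $(G,\mu)$ *centered* if $\|D\|\le1/2$. The associated iterate is

$$\big(G(I+D)G^T,\ \mu G^{-T}(I-D)G^{-1}\big).\tag{3}$$

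It is strictly feasible and has gap $\mu(n-\|D\|^2)$. A *Newton step* replaces $G$ by $G^+=GL$, where $LL^T=I+D$ is the Cholesky factorization. The first three lemmas are variants of standard facts; compare [10, 16, 18].

**Lemma 2.1** *If $(I+U,I+W)\in\mathcal A(G,\mu)$, then $\|D\|\le\|U\|+\|W\|$. Moreover, if $(G,\mu)$ is centered, then:*

*(a) $(I,I-R)\in\mathcal A(G^+,\mu)$ for some $R\succeq0$ with $\|R\|\le\|D\|^2$;*

*(b) $(G^+,(1-\theta)\mu)$ is centered, where $\theta=1/(8\sqrt n)$;*

*(c) $d(GG^T,X(\mu))\le2$.*

*Proof.* Monotonicity gives $\langle D-U,D+W\rangle\le0$, that is, $\|D-(U-W)/2\|\le\|U+W\|/2$. This proves the first claim.

The matrix $L^T(I-D)L$ has the same eigenvalues as $I-D^2$, which gives (a). For (b), use $U=0$ and $W=(\theta I-R)/(1-\theta)$, so that $\|W\|\le3/7$.

Repeated Newton steps at fixed $\mu$ have $\|D_k\|\le2^{-2^k}$. The matrices $G_kG_k^T$ therefore move a total distance of at most $\sum_{k\ge0}-\log(1-2^{-2^k})<2$, and their limit is $X(\mu)$. ∎

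We call the update in (b) a *short step*.

**Lemma 2.2** *A feasible pair with gap at most $n\mu$ satisfies $X\preceq2nX(\mu)$ and $Y\preceq2nY(\mu)$. Consequently,*

$$\frac{\mu'}{2n\mu}X(\mu)\preceq X(\mu')\preceq2nX(\mu)\qquad(0<\mu'\le\mu).\tag{4}$$

*If the gap equals $n\mu$ and $\lambda_{\min}(XY)\ge\nu\mu>0$, then $d(X,X(\mu))\le\log(2n/\nu)$.*

*Proof.* By (2), $\langle X,Y(\mu)\rangle+\langle X(\mu),Y\rangle\le2n\mu$. Dividing by $\mu$ gives $\operatorname{tr}(XX(\mu)^{-1})+\operatorname{tr}(YY(\mu)^{-1})\le2n$, which proves the first claim. The others follow from $Y(\mu')=\mu'X(\mu')^{-1}$ and $Y\succeq\nu\mu X^{-1}$, respectively. ∎

The next procedure recovers a centered pair from a rough estimate of $X(\mu)$. The estimate need not be feasible.

**Lemma 2.3** *There is a procedure that, given $(G,\mu)$ and $\varrho\ge1$, takes $O(n\log(n\varrho))$ Newton steps and either returns a centered pair $(G',\mu)$ or reports failure. It succeeds if $d(GG^T,X(\mu))\le\log\varrho$.*

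*Proof.* Replacing $\mathcal A$ by $\mathcal A(G,\mu)$, we may assume $G=I$ and $\mu=1$. Put

$$\mathcal A_t=\mathcal A+t(I,I),\qquad\mu_t=(t+\varrho)(t+1/\varrho).$$

Start with $t=8n\varrho$ and $G=\sqrt t\,I$. Take a Newton step for $\mathcal A_t$ at $\mu_t$, replace $t$ by $t'=\max\{0,t-(t+1/\varrho)/(50n)\}$, and repeat until $t=0$. Report failure if $(G,\mu_t)$ is ever not centered for $\mathcal A_t$. The bound on the number of steps is immediate.

Suppose that $\bar X=X(1)$ has its eigenvalues in $[1/\varrho,\varrho]$. The pair $z_t=(\bar X+tI,\bar X^{-1}+tI)\in\mathcal A_t$ then has gap at most $n\mu_t$, and both of its matrices dominate $(t+1/\varrho)I$. At the start, $z_t$ scales to $(I+U,I+W)$ with $\|U\|_2\le\varrho/t$ and $\|W\|_2\le3\varrho/t$. So the first pair is centered by Lemma 2.1.

After a Newton step from a centered pair, $\mathcal A_t$ contains

$$X=GG^T,\qquad Y=\mu_tG^{-T}(I-R)G^{-1}\succeq\tfrac34\mu_tX^{-1}.$$

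Applying (2) to this pair and $z_t$ gives $(t+1/\varrho)\operatorname{tr}(X+Y)\le2n\mu_t$. Thus $\delta=t-t'$ satisfies $\delta\operatorname{tr}(X+Y)\le\mu_t/25$. Also $\xi=\mu_t/\mu_{t'}$ lies in $[1,1+1/(20n)]$. The pair $(X-\delta I,Y-\delta I)\in\mathcal A_{t'}$ scales to $(I+U,I+W)$ with

$$\|U\|\le\delta\operatorname{tr}X^{-1}\le\tfrac4{75},\qquad\|W\|\le(\xi-1)\sqrt n+\xi\big(\tfrac14+\tfrac1{25}\big)<0.35.$$

The next pair is therefore centered. ∎

By Lemmas 2.2 and 2.3, a strictly feasible pair with gap $n\mu_0$ and $\lambda_{\min}(XY)\ge\nu\mu_0$ yields a centered start in $O(n\log(n/\nu))$ Newton steps. From now on we scale $Y$ so that $\mu_0=1$, and we use the time variable $\tau=\log(1/\mu)$.

**Definition 2.4** *Let $q$ be a positive integer. A closed interval $\mathcal I\subseteq[0,\infty)$ is* flat with denominator $q$ *if there are an invertible $F$ and a diagonal $A$, with entries $a_i\in\{0,1/q,\dots,1\}$, such that*

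$$d\big(X(e^{-\tau}),\,Fe^{-\tau A}F^T\big)\le2n^4\qquad\text{for all }\tau\in\mathcal I.\tag{5}$$

By (4), every interval of length at most one is flat with $A=0$.

We next describe how the scaled problem varies on a flat interval. Let $\mathcal E$ be the space of triples $(X,Y,t)$, with $X,Y$ symmetric and $t$ real. Give it the orthonormal coordinates associated with $X_{ij},Y_{ij}$ $(i\le j)$ and $t$. Define

$$\rho(G,\mu)(X,Y,t)=(G^{-1}XG^{-T},G^TYG/\mu,t),\qquad\rho(G)=\rho(G,1).$$

Then $\rho(GG',\mu\mu')=\rho(G',\mu')\rho(G,\mu)$. Let $V(G,\mu)$ be the span of $\mathcal A(G,\mu)\times\{1\}$. It has dimension $p+1$ and equals $\rho(G,\mu)V(I,1)$.

For diagonal $A$ we have $\rho(e^{-sA/2},e^{-s})=e^{sH}$, where $H$ is diagonal. Its entries $h_k$, which we call *weights*, are

$$\tfrac12(a_i+a_j)\ \text{ on }X_{ij},\qquad1-\tfrac12(a_i+a_j)\ \text{ on }Y_{ij},\qquad0\ \text{ on }t.\tag{6}$$

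The *Plücker vector* $v$ of a $(p+1)$-dimensional subspace consists of the maximal minors $v_{\mathcal B}$ of a basis matrix, and is defined up to a scalar. A linear map acts on it through its exterior power. In particular, $e^{sH}$ multiplies $v_{\mathcal B}$ by $e^{sh(\mathcal B)}$, where $h(\mathcal B)=\sum_{k\in\mathcal B}h_k$.

Given a flat interval with data $(F,A)$, let $v$ be the Plücker vector of $V(F,1)$, and put

$$\varphi(\tau)=\max_{\mathcal B:\,v_{\mathcal B}\ne0}\big(\log|v_{\mathcal B}|+\tau h(\mathcal B)\big).$$

A subinterval on which $\varphi$ is affine is called *quiet*.

**Lemma 2.5** *A flat interval with denominator $q$ is a union of at most $2q(p+1)+1$ quiet intervals.*

*Proof.* The function $\varphi$ is convex, and its slopes are multiples of $1/(2q)$ in $[0,p+1]$. ∎

If $v_{\mathcal B}\ne0$, the subspace is the graph $z_{\mathcal C}=Mz_{\mathcal B}$, where $\mathcal C$ is the complement of $\mathcal B$. We call $M$ its *tableau*. Its entries are $M_{kl}=\pm v_{\mathcal B-l+k}/v_{\mathcal B}$. Writing $P=\rho(I+Z)$, the image of this subspace under $P$ has tableau

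$$\Gamma(Z,M)=(P_{\mathcal{CB}}+P_{\mathcal{CC}}M)(P_{\mathcal{BB}}+P_{\mathcal{BC}}M)^{-1}.\tag{7}$$

Let $J_M$ be the derivative of $\Gamma(\cdot,M)$ at $Z=0$.

**Lemma 2.6** *Let $M$ be a tableau of $V(G,\mu)$, and let $\bar X=G^{-1}X(\mu)G^{-T}$. If $\|\bar X\|,\|\bar X^{-1}\|\le K$, then every nilpotent matrix $Z$ satisfies*

$$\|Z\|\le(nK)^{O(1)}\|J_MZ\|.$$

*Proof.* The derivative of $\rho(I+Z)$ at zero, in the direction $Z$, is

$$Z^\sharp(X,Y,t)=(-ZX-XZ^T,\ Z^TY+YZ,\ 0).$$

By (7), $J_MZ=[-M\ \ I]\,Z^\sharp\begin{bmatrix}I\\M\end{bmatrix}$. Hence, for $z\in V=V(G,\mu)$, the distance from $Z^\sharp z$ to $V$ is at most $\|J_MZ\|\,\|z\|$.

Take $z=(\bar X,\bar X^{-1},1)$. With $B=Z\bar X+\bar XZ^T$ we have $Z^\sharp z=(-B,\bar X^{-1}B\bar X^{-1},0)$. Subtracting a multiple of $z$ from the nearest point of $V$, we obtain $(U,W,0)\in V$ within distance $\eta=(nK)^{O(1)}\|J_MZ\|$ of $Z^\sharp z$.

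Monotonicity gives $\langle U,W\rangle\ge0$, and therefore

$$\|\bar X^{-1/2}B\bar X^{-1/2}\|^2\le(1+K^2)\|B\|\eta+\eta^2.$$

It follows that $\|B\|\le(nK)^{O(1)}\eta$.

Finally, $Z'=\bar X^{-1/2}Z\bar X^{1/2}$ is nilpotent, so $\operatorname{tr}(Z'^2)=0$. Hence

$$2\|Z'\|^2=\|Z'+Z'^T\|^2=\|\bar X^{-1/2}B\bar X^{-1/2}\|^2,$$

which gives the result. ∎

## 3 The Basic Algorithm

The extrapolation procedure takes centered pairs $(G_a,\mu_a)$ and $(G_b,\mu_b)$ with $\mu_b<\mu_a$. It tries to produce a centered pair at $\hat\mu=\mu_b^2/\mu_a$. Write

$$T=\tfrac12\log(\mu_a/\mu_b),\qquad\bar\mu=\sqrt{\mu_a\mu_b}.$$

The integer $c_0$ below is the absolute constant of Lemma 3.1.

**Procedure EXT**

1. Use Cholesky factorization with largest diagonal pivots to write
$$G_a^{-1}G_bG_b^TG_a^{-T}=\Pi L\Delta L^T\Pi^T.$$
Here $\Pi$ is a permutation matrix, $L$ is unit lower triangular with $|L_{ij}|\le1$, and $\Delta_1\ge\dots\ge\Delta_n>0$. Set $G=G_a\Pi L\Delta^{1/4}$. Define $\tilde A$ by $\Delta=e^{-2T\tilde A}$, and let $\tilde h_k$ be its weights (6).

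2. Choose $\mathcal B$ whose Plücker coordinate for $V(G,\bar\mu)$ is within a factor $(p+1)!$ of the largest in magnitude. Compute the tableau $M$.

3. For $r=1,\dots,np+2$, make the following trial.

   (i) Let $\mathcal N$ be the space of matrices $Z$ with $Z_{ij}=0$ unless $(\tilde a_i-\tilde a_j)/2>2^{-r}$. Form $M^0$ from $M$ by setting to zero the entries with $|\tilde h_k-\tilde h_l|>2^{-r}$. Let $J$ be the restriction of $J_{M^0}$ to $\mathcal N$.

   (ii) Starting at $Z=0$, perform $np+4$ iterations of Newton's method on the square system
   $$J^T\Gamma(Z,M)=0,\qquad Z\in\mathcal N.\tag{8}$$

   (iii) Set $\hat G=G(I+Z)\Delta^{3/4}$. Apply Lemma 2.3 to $(\hat G,\hat\mu)$ with $\varrho=3^{n^{c_0}}$. If it succeeds, return its output.

4. If no trial succeeds, report failure.

A trial is abandoned if it calls for the inverse of a singular matrix.

For step 2, apply Gaussian elimination to a matrix whose rows span the subspace. Pivot in each row on an entry of largest magnitude, and normalize that entry to one. All resulting entries have magnitude at most one, and the pivot minor is $\pm1$, as required.

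No logarithms have to be evaluated. After multiplication by $T$ and exponentiation, the tests in (i) compare products of iterated square roots of known numbers. Thus EXT takes $n^{O(1)}$ operations, and any pair that it returns is centered.

**Lemma 3.1** *There is an absolute integer constant $c_0$ with the following property. Put $\tau_a=\log(1/\mu_a)$. Suppose that $[\tau_a,\tau_a+5T]$ is a quiet subinterval of a flat interval with denominator $q\le2^{np}$, and that $T\ge qn^{c_0}$. Then EXT succeeds.*

*Proof.* Call a quantity *moderate* if its norm is at most $\exp(n^{O(1)})$. We write $C$ for a moderate bound that may change from line to line. None of these finitely many bounds depends on $c_0$, $T$, $q$ or the data.

Put $\omega=e^{-T/(2q)}$. By taking $c_0$ large, we make $\omega$ smaller than any required fixed power of $1/C$. We write $P\approx P'$ for $\|P-P'\|\le C\omega$.

Let $(F,A)$ be the data of the flat interval, ordered so that $a_1\le\dots\le a_n$. Measure time $s$ from $\tau_a+T$, and replace $F$ by $Fe^{-(\tau_a+T)A/2}$. The two inputs are then at $s=\pm T$, the target is at $s=3T$, and $[-T,4T]$ is quiet. For square matrices and tableaux, respectively, write

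$$Z_s=e^{sA/2}Ze^{-sA/2},\qquad M_s=e^{sH_{\mathcal C}}Me^{-sH_{\mathcal B}}.$$

*Step 1: comparison of $G$ and $F$.* We have $Ge^{-T\tilde A}G^T=G_bG_b^T$. Since $\|L\|,\|L^{-1}\|\le n2^n$, the matrix $Ge^{T\tilde A}G^T$ is within distance $O(n)$ of $G_aG_a^T$. Lemma 2.1(c) and (5) now give

$$d\big(Ge^{-s\tilde A}G^T,Fe^{-sA}F^T\big)=O(n^4)\qquad(s=\pm T).\tag{9}$$

Apply the minimax principle to the generalized eigenvalues of the matrix at $T$ relative to the matrix at $-T$. This yields

$$T|\tilde a_i-a_i|=O(n^4).\tag{10}$$

Consider the trial $r=\lceil\log_2(4q)\rceil$. Unequal weights differ by at least $1/(2q)$, as do unequal numbers $a_i/2$. By (10), the tests in (i) therefore identify equalities correctly. The space $\mathcal N$ consists of the strictly block lower triangular matrices, with blocks given by equal $a_i$. The matrix $M^0$ retains exactly the entries with $h_k=h_l$, so $M^0_s=M^0$.

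Let $S=G^{-1}F$. By (9) and (10), the matrices $S_{\pm T}$ and their inverses are moderate. Thus

$$|S_{ij}|,\ |(S^{-1})_{ij}|\le Ce^{-T|a_i-a_j|/2}.$$

The block diagonal part $S^0$ of $S$ consequently satisfies $S\approx S^0$, and both $S^0$ and its inverse are moderate. Block Gaussian elimination gives

$$S=UR,\qquad U\in I+\mathcal N,\qquad U\approx I,\qquad R\approx S^0,$$

with $R$ block upper triangular. Conjugation with $s\ge0$ only shrinks the off-diagonal blocks of $R$. Hence

$$R_s\approx S^0,\qquad R_s^{-1}\approx(S^0)^{-1}\qquad(s\ge0).\tag{11}$$

So $GU$ could replace $F$ at all later times. We must show that (8) determines $U$ accurately enough.

*Step 2: near invariance of the tableau.* Let $v$ be the Plücker vector of $V(F,\bar\mu)$, normalized to have maximum norm one. Let $w$ be the slope of $\varphi$ on the quiet interval. Then

$$|v_{\mathcal B'}|\,e^{s(h(\mathcal B')-w)}\le1\qquad\text{for all }\mathcal B'\text{ and }s\in[-T,4T].$$

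For $s\in[0,3T]$, every such term with $h(\mathcal B')\ne w$ is at most $\omega$. Thus $e^{sH}V(F,\bar\mu)$ has a Plücker vector $\approx v^0$, where $v^0$ is the part of $v$ of weight $w$. This part has maximum norm one.

Put $V=V(G,\bar\mu)$ and $V^*=V(GU,\bar\mu)$. Then

$$V=\rho(S^{-1})V(F,\bar\mu),\qquad e^{sH}V^*=\rho(R_s^{-1})\,e^{sH}V(F,\bar\mu).$$

Let $v^1$ be the image of $v^0$ under the exterior power of $\rho((S^0)^{-1})$. This exterior power and its inverse are moderate, so $1/C\le\|v^1\|\le C$. The vector $v^1$ has pure weight $w$, because $S^0$ commutes with $A$.

By (11), the space $V$ and all the spaces $e^{sH}V^*$ with $0\le s\le3T$ have Plücker vectors $\approx v^1$. The choice of $\mathcal B$ implies $|v^1_{\mathcal B}|\ge1/C$, and hence $h(\mathcal B)=w$. The tableau of each of these spaces is therefore $\approx$ the moderate matrix with entries $\pm v^1_{\mathcal B-l+k}/v^1_{\mathcal B}$. These entries vanish unless $h_k=h_l$. Writing $M^*$ for the tableau of $V^*$, we conclude that $M^0$ is moderate and

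$$M\approx M^0,\qquad M^*_s\approx M^0\qquad(0\le s\le3T).\tag{12}$$

*Step 3: conditioning of (8).* By (5), $G^{-1}X(\bar\mu)G^{-T}$ is within distance $2n^4$ of $SS^T$. So this matrix and its inverse are moderate. Since $J_M\approx J_{M^0}$, Lemma 2.6 gives $\|JZ\|\ge\|Z\|/C$ on $\mathcal N$. Define

$$\Phi(Z,M')=(J^TJ)^{-1}J^T\Gamma(Z,M')\in\mathcal N.$$

Newton's method has the same iterates for $\Phi(\cdot,M)$ as for (8).

From $\rho(I+Z_s)=e^{sH}\rho(I+Z)e^{-sH}$ we get $\Gamma(Z_s,M'_s)=\Gamma(Z,M')_s$. Since $M^0_s=M^0$, it follows that $J(Z_s)=(JZ)_s$. Both conjugations are self-adjoint linear maps, so $J^T$ also commutes with them. Therefore

$$\Phi(Z_s,M'_s)=\Phi(Z,M')_s.\tag{13}$$

In particular, $\Phi(0,M^0)$ is fixed by all the conjugations. As it lies in $\mathcal N$, it is zero.

The derivative of $\Phi$ in $Z$ at $(0,M^0)$ is the identity. By (7), the first and second derivatives of $\Phi$ are moderate within distance $1/C$ of $(0,M^0)$. Hence there is a ball about zero in $\mathcal N$, of radius $1/C$, with the following property. For each tableau $M'$ in (12), the map $Z\mapsto Z-\Phi(Z,M')$ sends the ball into itself and contracts distances by a factor of at least two. Its unique fixed point $\zeta(M')$ satisfies $\zeta(M')\approx0$.

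*Step 4: accuracy of the root.* Let $W=\zeta(M^*)$. By (13), the fixed-point iterates from zero for $M^*_{3T}$ are the conjugates of those for $M^*$. Thus

$$W\approx0,\qquad W_{3T}=\zeta(M^*_{3T})\approx0.\tag{14}$$

Define $Z^\circ\in\mathcal N$ by $I+Z^\circ=U(I+W)$. Then $Z^\circ\approx0$ and $\rho(I+Z^\circ)V=\rho(I+W)V^*$. So $\Phi(Z^\circ,M)=\Phi(W,M^*)=0$, and $Z^\circ=\zeta(M)$.

By the derivative bounds of Step 3, each Newton iteration replaces an error $\delta$ by at most $C\delta^2$. After $k=np+4$ iterations,

$$\|Z-Z^\circ\|\le(C\omega)^{2^k}\le\omega^{2^{k-1}}\le e^{-4T}.$$

Conjugation at $3T$ enlarges entries by at most $e^{3T/2}$. Together with (14), this gives $(U^{-1}(I+Z))_{3T}\approx I$. Finally,

$$(Fe^{-3TA/2})^{-1}\hat G=R_{3T}^{-1}\,\big(U^{-1}(I+Z)\big)_{3T}\;e^{3T(A-\tilde A)/2}.$$

By (10) and (11), this matrix and its inverse are moderate. Hence (5) gives $d(\hat G\hat G^T,X(\hat\mu))\le n^{c_0}$ when $c_0$ is large enough, and the procedure of Lemma 2.3 succeeds. ∎

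We now state the path-following algorithm with extrapolation.

**Algorithm PFE**

**initially:** Let the current pair be a centered pair $(G_0,\mu_0)$;

**for** $j=1,2,\dots$

- Save the current pair as the *anchor* $(G_a,\mu_a)$;
- Take $j$ short steps;
- Call EXT on the anchor and the current pair. While it succeeds, make its output the current pair and call it again with the same anchor;

**end for**

One pass through the loop is a *phase*. An *iteration* is a short step or a successful call to EXT. The cost of a failed call is charged to the next short step.

**Theorem 3.2** *Each iteration of Algorithm PFE takes $n^{O(1)}$ operations, produces a centered pair, and multiplies $\mu$ by at most $1-1/(8\sqrt n)$. Let $q\le2^{np}$.*

*(a) If $[0,\log(1/\epsilon)]$ is covered by $\gamma$ flat intervals with denominators at most $q$, then $k(\epsilon)\le n^{O(1)}q^2\gamma^2\ell^2$.*

*(b) If some interval $[\tau_*,\infty)$ is flat with denominator $q$, then there is a constant $\mu_a>0$ with $\mu_{k+1}=\mu_k^2/\mu_a$ for all large $k$.*

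*Proof.* The first assertions follow from Lemma 2.1(b) and the description of EXT. In phase $j$, every call has $T\ge j/(16\sqrt n)$. The lower bound on $T$ in Lemma 3.1 therefore holds for $j\ge j_0=\lceil16\sqrt n\,qn^{c_0}\rceil$.

(a) By Lemma 2.5, $[0,\log(1/\epsilon)]$ is a union of $O(\gamma qn^2)$ quiet intervals. Consider a phase $j\ge j_0$ whose anchor time $\tau_a$ lies in one of them, say $[\alpha,\beta]$. If the phase ends at time $\tau_b$, then Lemma 3.1 implies $\tau_a+\frac52(\tau_b-\tau_a)>\beta$. Hence

$$\beta-\tau_b<\tfrac35(\beta-\tau_a).$$

Since also $\tau_b-\tau_a\ge1$, only $O(\ell)$ such phases begin in $[\alpha,\beta]$.

Thus at most $j_1=j_0+O(\gamma qn^2\ell)$ phases begin before the target is reached. Each has at most $j_1$ short steps. A successful call doubles $\tau-\tau_a$, so each phase has $O(\ell+\log n)$ successful calls before the target is reached. This proves (a).

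(b) By Lemma 2.5, some unbounded interval is quiet. A phase $j\ge j_0$ that begins in this interval never ends. Since every phase advances time by at least $1/(8\sqrt n)$, there is a last phase. All its calls to EXT succeed and use the same anchor. ∎

## 4 Flat Intervals of the Central Path

We first show that every central path consists of a bounded number of flat intervals. In this section, *bounded* means bounded by a function of $n$ alone. A dot denotes differentiation in $\tau$, and $Q=2^p$.

We use three standard facts of algebraic geometry [6]:

- A set defined over the reals by a first-order formula of bounded size and degree, with arbitrary real coefficients, has a semialgebraic description of bounded size and degree.
- A subset of the line with such a description is a union of boundedly many points and intervals.
- A system of $p$ quadratic equations in $p$ unknowns has at most $2^p$ nonsingular solutions over an algebraically closed field (Bézout's bound).

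The central path solves the $p$ quadratic equations $XY+YX=2\mu I$ on $\mathcal A$. Their Jacobian is nonsingular along the path. Indeed, in a common eigenbasis of $X$ and $Y$, a null vector $(U,W)$ satisfies $(y_i+y_j)U_{ij}+(x_i+x_j)W_{ij}=0$. Together with $\langle U,W\rangle\ge0$, this forces $U=W=0$.

The path is therefore analytic for $\mu>0$, and its coordinates generate an algebraic extension $\mathbb K$ of $\mathbb R(\mu)$. Its conjugates are also nonsingular solutions, so $[\mathbb K:\mathbb R(\mu)]\le Q$.

Call $f\in\mathbb K$ *tame* if it is analytic for $\mu>0$ and its graph, as a function of $\mu$, has a semialgebraic description of bounded size and degree. A linear combination of boundedly many tame functions is tame, whatever its real coefficients. If $f$ is tame, so is $\dot f=-\mu\,df/d\mu$.

The next lemma is an elementary form of the preparation theorem [11], with a bound on the denominators.

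**Lemma 4.1** *Let $f$ be tame. Then $[0,\infty)$ is a union of boundedly many intervals, each of which either has length at most one or has both of the following properties on its interior:*

*(a) $f=ce^{-b\tau}u(\tau)$, where $c$ is constant, $b$ is rational with denominator at most $Q$, and $1\le u\le2$;*

*(b) $|f-c'|\le2Q|\dot f|$ for some constant $c'$.*

*Proof.* An interval of bounded length can be cut into boundedly many of length at most one, so we may ignore such intervals. It suffices to obtain (a) and (b) separately and intersect the two subdivisions.

For (a), assume $f\not\equiv0$. A nonzero polynomial of bounded degree vanishes on the graph of $f$. By analyticity, so does one of its irreducible factors, $P(\mu,f)=\sum P_{ij}\mu^if^j$. This factor is a minimal polynomial of $f$ over $\mathbb R(\mu)$, so its degree in $f$ is at most $Q$.

Subdivide so that $f$ has constant nonzero sign and the two largest terms $|P_{ij}\mu^if^j|$ have fixed indices $(i,j)$ and $(i',j')$. Since $P=0$, the logarithm of the ratio of these two terms is bounded. If $j=j'$, this confines $\tau$ to an interval of bounded length. Otherwise, put $b=(i'-i)/(j-j')$. Then $\log|f\mu^{-b}|$ ranges over an interval of bounded length. Subdividing according to the dyadic range that contains $|f\mu^{-b}|$ proves (a).

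For (b), apply (a) to $\dot f$, and consider an interval on which $\dot f=ce^{-b\tau}u$. The case $c=0$ is trivial. If $b\ne0$, then $|b|\ge1/Q$. Let $c'$ be the value, or the limit, of $f$ at the end where $e^{-b\tau}$ is smallest. Integration gives

$$|f-c'|\le2|c|e^{-b\tau}/|b|\le2Q|\dot f|.$$

If $b=0$, we show that the interval has bounded length. Let $\tau_0$ be its left end. The tame function $g=(f-f(\tau_0))/c$ is increasing and lies between $\tau-\tau_0$ and $2(\tau-\tau_0)$. Apply (a) to $g$, and take $\tau_0+1\le\alpha<\beta$ in one resulting piece on which (a) holds.

If the exponent on that piece is zero, then $\beta-\tau_0\le4(\alpha-\tau_0)$. If it is nonzero, then

$$(\beta-\alpha)/Q-\log2\le\log\frac{g(\beta)}{g(\alpha)}\le\log\big(2(1+\beta-\alpha)\big),$$

so $\beta-\alpha$ is bounded. As there are boundedly many pieces, their total length is bounded. ∎

**Theorem 4.2** *The half-line $[0,\infty)$ is a union of boundedly many flat intervals, each with denominator at most $2^{np}$.*

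*Proof.* Write $X(e^{-\tau})=L\Delta L^T$, with $L$ unit lower triangular and $\Delta$ diagonal. The entries of both matrices are tame.

Put $G=L\Delta^{1/2}$ and $U=G^{-1}\dot XG^{-T}$. Differentiating $Y=\mu X^{-1}$ gives $G^T\dot YG/\mu=-I-U$. By (2), $\|U\|^2\le-\operatorname{tr}U$, so $\|U\|\le\sqrt n$. Moreover,

$$U=\Delta^{-1}\dot\Delta+\Omega+\Omega^T,\qquad\Omega=\Delta^{-1/2}L^{-1}\dot L\Delta^{1/2}.$$

The matrix $\Omega$ is strictly lower triangular, so $|\Omega_{ij}|\le\sqrt n$.

We subdivide boundedly many times. Intervals of bounded length are set aside, since they are unions of boundedly many flat intervals.

First apply Lemma 4.1(a) to each $\Delta_i$, so that $\Delta_i$ is within a factor two of $c_ie^{-a_i\tau}$. Schur complements are monotone in the semidefinite order, so (4) also holds with $\Delta_i$ in place of $X$. If $a_i\notin[0,1]$, then $a_i$ is at least $1/Q$ away from $[0,1]$, and (4) forces the interval to have bounded length. We may thus assume $a_i\in[0,1]$. The $a_i$ have a common denominator at most $Q^n$.

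Next we choose, on each interval of a further subdivision, a constant unit lower triangular matrix $E$ such that $\tilde L=EL$ satisfies

$$|\tilde L_{ij}|\le2Q\,|\dot{\tilde L}_{ij}|\qquad(i>j).\tag{15}$$

To do so, note that

$$\tilde L_{ij}=E_{ij}+\sum_{j<k\le i}E_{ik}L_{kj}.$$

In each row take $j=i-1,\dots,1$. At stage $j$, the sum is a tame function whose coefficients have already been chosen. Lemma 4.1(b) supplies a subdivision and the constant $E_{ij}$. There are fewer than $n^2$ stages, so the number of intervals remains bounded.

Let $K=\Delta^{-1/2}\tilde L\Delta^{1/2}$. Since $\Delta^{-1/2}\dot{\tilde L}\Delta^{1/2}=K\Omega$, inequality (15) gives

$$|K_{ij}|\le2Q\sqrt n\sum_{k>j}|K_{ik}|\qquad(i>j).$$

As $K_{ii}=1$, each absolute row sum of $K$ is at most $(1+2Q\sqrt n)^{n-1}$. Since $\log(1+2Q\sqrt n)\le n^2$, we obtain $\log\|K\|_2\le n^3$. Since $\det K=1$, we also have $\log\|K^{-1}\|_2\le(n-1)n^3$.

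Finally,

$$X=E^{-1}\Delta^{1/2}KK^T\Delta^{1/2}E^{-T}.$$

With $F=E^{-1}\operatorname{diag}(\sqrt{c_i})$, the distance in (5) is at most $2(n-1)n^3+\log2\le2n^4$. The bound extends to the endpoints by continuity. ∎

In two important cases, the number of intervals and their denominators are small.

**Lemma 4.3** *Under the hypothesis of Theorem 1.1(d), the interval $[0,\log(1/\epsilon)]$ is covered by at most $1+n\log(2n/\sigma)$ flat intervals with denominator one.*

*Proof.* After a congruence, $X(1)=Y(1)=I$, and $X^*,Y^*$ are diagonal with complementary supports $B,N$. Their positive entries are at least $\sigma$. By (2), $\operatorname{tr}(X^*+Y^*)\le n$, so indeed $\sigma\le1$.

Along the central path, put $P(\tau)=\operatorname{diag}(X_{BB},Y_{NN})$. Lemma 2.2 gives

$$P(\tau)\succeq\frac{\sigma}{2n}I,\qquad P(\tau')\preceq2nP(\tau)\quad(\tau'\ge\tau).$$

Begin a new interval whenever $\log\det P$ first falls one unit below its value at the start of the current interval. This gives the stated number of intervals.

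On one of them, $[\alpha,\beta]$, the eigenvalues of $P(\alpha)^{-1}P(\tau)$ are at most $2n$ and have product at least $1/e$. They therefore lie in $[1/K,2n]$, where $K=e(2n)^{n-1}$.

Since $Y=\mu X^{-1}$, block elimination gives

$$X=E\operatorname{diag}(X_{BB},\mu Y_{NN}^{-1})E^T,\qquad E=\begin{bmatrix}I&0\\Z&I\end{bmatrix}.$$

Use primes for values at $\beta$. Multiplying $X'\preceq2nX$ on the left by $[-Z\ \ I]$ and on the right by its transpose yields

$$(Z'-Z)X'_{BB}(Z'-Z)^T\preceq2n\mu Y_{NN}^{-1}.$$

Since $X_{BB}\preceq2nKX'_{BB}$, we obtain

$$\|\mu^{-1/2}Y_{NN}^{1/2}(Z-Z')X_{BB}^{1/2}\|_2\le2n\sqrt K.$$

Replacing $E$ by $E'$ therefore moves $X$ a distance of at most $2\log(1+2n\sqrt K)$. Replacing $X_{BB}$ and $Y_{NN}$ by their values at $\alpha$ adds at most $\log K$. The total is below $2n^4$, so (5) holds with $A=\operatorname{diag}(0_B,I_N)$. ∎

**Lemma 4.4** *Under the hypothesis of Theorem 1.1(e), the interval $[0,\log(1/\epsilon)]$ is covered by at most $(n+2)m$ flat intervals with denominator two.*

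*Proof.* Put $\nu=e^{-n^4}$. Consider a segment with endpoints $(X^0,Y^0)$ and $(X^1,Y^1)$, whose gaps are $n\mu^0>n\mu^1$. The ranges $[\mu^1,\mu^0]$ of such segments cover $[\epsilon,1]$.

Put $c=(\langle X^0,Y^1\rangle+\langle X^1,Y^0\rangle)/n$. For $\mu\in[\mu^1,\mu^0]$, let

$$\alpha=\min\{\sqrt{\mu/\mu^0},\ \mu/c\}\le1.$$

The point $(X^1+\alpha X^0,Y^1+\alpha Y^0)/(1+\alpha)$ lies on the segment. Its gap divided by $n$ is

$$(\mu^1+\alpha c+\alpha^2\mu^0)/(1+\alpha)^2\in[\mu/4,3\mu].$$

Lemma 2.2 and (4) give $d(X(\mu),X^1+\alpha X^0)\le\log(32n^2/\nu)$.

Write $X^0=FF^T$ and $X^1=F\operatorname{diag}(\xi_i)F^T$. Then

$$d\big(X(\mu),F\operatorname{diag}(\max\{\xi_i,\alpha\})F^T\big)\le\log(64n^2/\nu)\le2n^4.$$

As a function of $\tau$, $\log\alpha$ has at most two affine pieces, with slopes $-1/2$ and $-1$. It crosses each $\log\xi_i$ at most once. The segment thus contributes at most $n+2$ flat intervals. ∎

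**Proof of Theorem 1.1.** The cost per iteration and part (a) follow from Theorem 3.2. Strict feasibility and the gap bounds follow from (3).

One of the finitely many intervals in Theorem 4.2 is unbounded. Theorem 3.2(b) and the gap bounds then give (b).

Parts (c), (d) and (e) follow from Theorem 3.2(a), combined with Theorem 4.2, Lemma 4.3 and Lemma 4.4, respectively. ∎

## 5 Concluding Remarks

Part (d) adds to the local theory even when strict complementarity holds. Asymptotic analyses such as [12, 15] involve constants that come from error bounds for linear systems associated with the optimal partition, and these constants can be arbitrarily large. The bound in (d) involves only $n$, $\sigma$ and $\epsilon$.

The results count exact real operations and do not improve bit complexity. We have not optimized the polynomial factors, and we make no claim that EXT is numerically practical.

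We have also not proved a polynomial bound on $\Lambda(n)$. The exponentially winding central paths of Allamigeon et al. [2] indicate that counting flat intervals will not provide one. For linear programming, a strongly polynomial algorithm has recently been announced [17]. We leave open whether every strictly feasible semidefinite problem can be solved, from a centered start, in a number of operations polynomial in $n$ and $\log\log(1/\epsilon)$.
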